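# Damped Natural Gradient Descent Trains Neural Networks in Polynomial Time at Every Initialization Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency guarantees for natural gradient descent (NGD) on nonlinear networks require the Jacobian to stay close to its initial value, which rules out feature learning. We remove this requirement. For any smooth network with a linear output layer, we find a potential that damped NGD cannot increase, apart from discretization error. As a result, if the initial output is zero or small, NGD comes within $\epsilon$ of the error of the network's own tangent model in polynomially many steps. This holds at every width and initialization scale, for all labels, and without a rank condition. With mini-batches it holds for the population risk. For the two-layer ReLU model of Zhang, Martens and Grosse (2019), trained with a slightly rounded activation, we obtain width bounds that do not depend on the initialization scale, for both NGD and a rescaled K-FAC. On the same model, gradient descent with small steps from a small initialization fails at every width. We also treat cross-entropy with the true Fisher matrix.

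## 1 Introduction

Natural gradient descent (Amari, 1998) and approximations such as K-FAC (Martens and Grosse, 2015) choose each update by its effect on the network's predictions. Zhang, Martens and Grosse (2019) turned this idea into a convergence theorem. If the Jacobian has full row rank at initialization, and hardly changes on a ball large enough to contain the whole trajectory, then the predictions move almost straight to the labels.

Does NGD still work when the Jacobian changes? A stable Jacobian makes the network a kernel method (Jacot et al., 2018; Chizat et al., 2019), and in that regime gradient descent (GD) also succeeds. Feature learning takes place at smaller initialization scales, where the weights travel much farther than their initial size. There units can die, the Jacobian can lose rank, and GD can get stuck however wide the network is (Boursier and Flammarion, 2025). To our knowledge, no polynomial-time guarantee for NGD on general nonlinear networks is known in this regime.

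In this work we give one for NGD with damping, the form used in practice. Instead of controlling the Jacobian along the trajectory, we use the fact that a network can always rescale its output. The damped step is at least as good as rescaling, and this yields a monotone quantity. Our contributions are as follows.

- We show that damped NGD, started from zero or small output, matches its tangent model in polynomial time. The architecture, width, scale and labels are arbitrary, and no rank condition is needed (Theorem 1). With full rank at initialization, a constant step size and damping suffice (Theorem 2). Cross-entropy is covered by Theorem 3.
- For two-layer ReLU networks with initialization scale $\nu$, Zhang et al. need width $n^4/(\nu^2\lambda_0^4\delta^3)$. We replace $\nu$ in this bound by the target accuracy. With paired initialization, $O(n\log n)$ weights suffice on well-spread data (Theorem 4). A similar result holds for K-FAC (Theorem 5).
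- We give a three-point dataset on which small-step GD fails for this model at every width (Theorem 6). So the advantage of NGD is not only one of speed.
- We show that mini-batch NGD generalizes as well as the tangent model at every scale, with polynomial sample size (Theorem 7).

## 2 Related Works

Convergence of NGD and Gauss–Newton methods near initialization was proved by Zhang et al. (2019) and Cai et al. (2019). Karakida and Osawa (2020) extended it to approximate Fisher matrices, and Cayci (2024) treated damping.

Away from initialization, the known results are conditional or local. Chen (2023) obtains an exponential rate for the flow provided the rank is kept along the orbit. Arbel et al. (2023) rule out blow-up of the mean-field flow when the initial output layer is already nearly optimal. Their experiments find good generalization with small initializations and small steps, which is the regime treated here. Zheng et al. (2026) observe numerically that Gauss–Newton preserves nondegeneracy and ask for an explanation. Our argument does not need it to be preserved.

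For gradient flow in the mean-field regime, Chizat and Bach (2018) and Petit et al. (2026) prove optimality of the limit, assuming that it exists, without a rate. Chen et al. (2022) obtain a rate when the inputs, or fixed embeddings of them, are linearly independent. Wang (2026) treats general architectures and proves convergence to approximate stationarity. Our negative example adapts the three-point construction of Boursier and Flammarion (2025).

We borrow several ideas. Zhang et al. use the fact that the undamped flow moves the predictions along a straight line, a classical property of Newton flows (Smale, 1976). Lyu and Li (2020) use Euler's identity to show that a normalized margin is monotone under gradient flow, and our potential is similar in spirit. The estimates at initialization follow Du et al. (2019) and Oymak and Soltanolkotabi (2020). The output-space formula for K-FAC, and its combination with the Forster transform, are due to Zhang et al.

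## 3 Convergence Analysis of Damped Natural Gradient Descent

Let $u(\theta)$ be the predictions of a network with parameters $\theta\in\mathbb R^P$, and let $y$ be the labels. Both lie in a Hilbert space, which is Euclidean except in Section 5. Let $J(\theta)$ be the Jacobian, and write $u_k=u(\theta_k)$, $J_k=J(\theta_k)$ and $r_k=y-u_k$. For squared error, the Fisher matrix is $J^\top J$ up to normalization. Damped NGD, also called the Levenberg–Marquardt method, is

$$\theta_{k+1}=\theta_k+\eta_kv_k,\qquad v_k=(J_k^\top J_k+\mu_kI)^{-1}J_k^\top r_k, \tag{1}$$

with step size $\eta_k\in(0,1]$ and damping $\mu_k>0$. Equivalently, $v_k$ minimizes

$$q_k(v)=\|r_k-J_kv\|^2+\mu_k\|v\|^2 .$$

We use two conditions. Neither asks the Jacobian to stay near its initial value.

**Condition 1 (Scaling direction).** There are an orthogonal projection $D$ and a number $\xi\ge0$ such that, for all $\theta$,
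$$\|J(\theta)D\theta-(u(\theta)-u_0)\|\le\xi .$$

**Remark 1.** Every network with a trained linear output layer satisfies this condition. If $D$ selects the parameters of that layer, then $J(\theta)D\theta=u(\theta)$, so $\xi=\|u_0\|$. One gets $\xi=0$ by initializing the output layer at zero, or by pairing identical units with opposite output weights (Chizat et al., 2019).

**Condition 2 (Polynomial smoothness).** On the ball of radius $R$ around $\theta_0$, the Jacobian is Lipschitz in operator norm with constant $\beta(R)=\beta_0(1+R)^{\ell}$, where $\ell\ge0$.

By the chain rule, this holds for networks built from affine maps, softmax attention, regularized normalization, and activations with bounded first and second derivatives (see also Wang, 2026). The exponent $\ell$ depends on the depth. The degrees of our polynomial bounds depend only on $\ell$.

Our benchmark is the error of the tangent model with weights of norm at most $B$:
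$$\mathrm{opt}(B)=\min_{\|v\|\le B}\|y-u_0-J_0v\| .$$

**Theorem 1 (NGD matches its tangent model).** Assume Conditions 1 and 2, and normalize so that $\|r_0\|\le1$. Let $B\ge1$ and $\epsilon\in(0,1)$. Take $\rho\in(0,1]$ such that

$$\|u(\theta_0+\Delta)-u_0-J_0\Delta\|\le(\epsilon^2/B)\|\Delta\|\quad\text{for }\|\Delta\|\le\rho. \tag{2}$$

In the first step use $\eta_0=\epsilon\rho/B$ and $\mu_0=\epsilon^2/B^2$, and suppose that $\xi\le\epsilon\eta_0$. In all later steps use any constants $\mu,\eta$ with

$$\sqrt\mu\le\frac{\epsilon\eta_0}{\|D\theta_0\|+\rho},\qquad \eta\le\min\Big\{1,\ \frac{\epsilon}{\Lambda V^2\,\beta(\rho+\Lambda V)}\Big\},$$

where $V=8/\sqrt\mu$ and $\Lambda=1+\log\frac1{\epsilon\eta_0}$. Then, after $K=1+\lceil\eta^{-1}\log(1/\epsilon)\rceil$ steps,

$$\|y-u_K\|\le\mathrm{opt}(B)+7\epsilon .$$

The choice $\rho=\min\{1,2\epsilon^2/(B\beta(1))\}$ always satisfies (2). With it and the largest admissible $\mu$ and $\eta$, we get $K\le\mathrm{poly}(B,\beta_0,\|D\theta_0\|,1/\epsilon)$. When $\xi=0$, the theorem places no restriction on the width, the scale, the labels or the rank of any Jacobian.

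If $J_0$ has full row rank, the special first step is unnecessary.

**Theorem 2 (Constant step size and damping).** Assume Conditions 1 and 2. Let $\sigma,\rho>0$ be such that $J(\theta)J(\theta)^\top\succeq\sigma^2I$ whenever $\|\theta-\theta_0\|\le\rho$. Let $Z>0$ be an upper bound on $\|r_0\|$, let $\epsilon\in(0,1)$, and suppose that $\xi\le\epsilon\sigma\rho$. Put

$$\kappa=3+\frac{\|D\theta_0\|}{\rho},\qquad V=\frac{4\kappa Z}{\sigma},\qquad \Lambda=1+\log\frac1\epsilon+\log\Big(1+\frac Z{\sigma\rho}\Big).$$

Run (1) with $\mu=(\epsilon\sigma/\kappa)^2$ and any constant $\eta\le\min\{1,\epsilon Z/(\Lambda V^2\beta(2\Lambda V))\}$. Then, for all $k\le K=\lceil\eta^{-1}\log(1/\epsilon)\rceil$,

$$\|r_k-(1-\eta)^kr_0\|\le3\epsilon Z .$$

In particular, $\|y-u_K\|\le4\epsilon Z$. For a fixed network, the largest admissible step size gives $K=\tilde O(1/\epsilon)$.

**Remark 2.** The stability condition of Zhang et al. requires $\sigma\rho\gtrsim\|y-u_0\|$. For a linear output layer, Theorem 2 requires $\sigma\rho\ge\|u_0\|/\epsilon$, which does not involve the labels. If $u_0=0$, any positive radius will do, and the iterates may leave the ball almost at once.

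**Proof Sketch.** *Take $u_0=0$ and $\xi=0$, and consider continuous time. The undamped flow would have $u=sy$ with $s=1-e^{-t}$, so we look at the rescaled prediction $u/s$. The velocity $(1-s)D\theta/s$ keeps $u/s$ fixed. The normal equations show that the difference between the actual velocity and this one is a descent direction for*
$$\|y-u/s\|^2+\mu(1-s)\|D\theta/s\|^2 .$$
*This quantity therefore never increases, whatever happens to the Jacobian. After a very short initial period, $u/s$ is close to the tangent model's fit, and small damping makes the second term negligible. As $s\to1$, the first term becomes the training loss. The same quantity bounds the velocity, which controls the discretization error.*

The full proofs are in Appendices A and B.

### 3.1 Other Loss Functions

Consider classification with $Q$ classes, logits $u\in\mathbb R^{nQ}$ and one-hot labels $Y$. Let $\mathcal L(u)$ be the total cross-entropy and $H_k=\nabla^2\mathcal L(u_k)$. Damped NGD with the true Fisher matrix is

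$$\theta_{k+1}=\theta_k-\eta_k(J_k^\top H_kJ_k+\mu I)^{-1}J_k^\top\nabla\mathcal L(u_k). \tag{3}$$

**Theorem 3 (Cross-entropy).** Assume Conditions 1 and 2 with $u_0=0$ and $\xi=0$. Suppose that $J_0v=Y$ for some $v$ with $\|v\|\le B$. For every $\epsilon\in(0,1)$ there are a damping $\mu$, a first step size $\eta_0$ and a constant later step size $\eta$ for which (3) brings the loss of every example to at most $\epsilon$ within $\mathrm{poly}(Q,B,\beta_0,\|D\theta_0\|,1/\epsilon)$ steps.

The proof is in Appendix C.

## 4 Optimizing Two-Layer Networks at Every Scale

### 4.1 Problem Setup

We now take the model of Zhang et al.:

$$f_\gamma(w,x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\phi_\gamma(w_j^\top x).$$

The signs $a_j\in\{\pm1\}$ are fixed, and $\theta=w$ is trained. The function $\phi_0$ is the ReLU. For $\gamma>0$, the function $\phi_\gamma$ rounds its kink: $\phi_\gamma(0)=0$ and $\phi_\gamma'(z)=\min\{1,\max\{0,z/\gamma\}\}$. We train with an inverse-polynomially small $\gamma$ and evaluate the exact ReLU network $f_0$.

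In the *independent* initialization, the $w_j\sim\mathcal N(0,\nu^2I)$ and the uniform signs $a_j$ are all independent. In the *paired* initialization, $m/2$ units are drawn in this way, and each is duplicated with the opposite sign.

**Assumption 1.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, no two are parallel, and $|y_i|\le1$.

Let $X$ be the matrix with rows $x_i^\top$. For a Gaussian vector $g$, let $A_{ii'}=\mathbb P(g^\top x_i>0,\ g^\top x_{i'}>0)$. Put $\lambda_S=\lambda_{\min}(A)$ and $\lambda_0=\lambda_{\min}(A\odot XX^\top)$, where $\odot$ is the entrywise product. Both are positive (Du et al., 2019; Zhang et al., 2019), and both are at most $1/2$.

### 4.2 Exact Natural Gradient Descent

**Theorem 4.** Let Assumption 1 hold, let $\nu>0$ be arbitrary, and let $\epsilon,\delta\in(0,1)$. Suppose that one of the following holds, where $C$ is an absolute constant:

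1. the initialization is paired and $m\ge16\|X\|^2\lambda_0^{-1}\log(4n/\delta)$;
2. the initialization is independent and $m\ge Cn^4/(\epsilon^2\lambda_0^4\delta^3)$.

Then, with probability at least $1-\delta$, NGD with suitable constants $\gamma,\eta,\mu$ reaches weights $w$ satisfying

$$\Big(\sum_i(y_i-f_0(w,x_i))^2\Big)^{1/2}\le5\epsilon\,(\sqrt n+\|u_0\|)$$

in $\mathrm{poly}(n,m,d,\lambda_0^{-1},\delta^{-1},\epsilon^{-1},\nu+\nu^{-1})$ steps.

Neither width depends on $\nu$. Since $|f_0(w,x)|\le\|w\|$, fitting labels of order one forces $\|w\|\gtrsim1$, while the initial norm is about $\nu\sqrt{md}$. For $\nu\ll(md)^{-1/2}$, the weights therefore move much farther than their initial size. The bound of Zhang et al. excludes even the mean-field scale $\nu=m^{-1/2}$.

If $\|X\|^2=O(n/d)$ and $\lambda_0=\Omega(1)$, case 1 needs only $md=O(n\log(n/\delta))$ weights. This is within a logarithm of the number of labels.

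### 4.3 Approximate Natural Gradient Descent with K-FAC

View $w$ as an $m\times d$ matrix, and let $S_{ij}=a_j\phi_\gamma'(w_j^\top x_i)/\sqrt m$. The K-FAC direction is

$$\Delta_k=(S_k^\top S_k)^{+}S_k^\top\mathrm{diag}(r_k)X(X^\top X)^{-1}.$$

Martens and Grosse (2015) rescale such a direction by minimizing the exact damped model $q_k$ over a small subspace. We do the same, and include the current weights in the subspace.

**Theorem 5 (K-FAC).** Suppose that $X^\top X=\frac ndI$. Let $v_k$ minimize $q_k$ over any subspace containing $\Delta_k$ and $\theta_k$. Then Theorem 4 holds for this method, with $\lambda_S$ in place of $\lambda_0$ and $n$ in place of $\|X\|^2$.

As Zhang et al. observe, the transform of Forster (2002) brings inputs in general position to this form.

### 4.4 Failure of Gradient Descent

**Theorem 6.** Let $x_1=(\frac45,\frac35)$, $x_2=(1,0)$, $x_3=(\frac45,-\frac35)$ and $y=(1,1,1)$. Take any width, any signs, and any initial weights with $\sqrt m\|w_j\|\le1/100$ for all $j$. Run GD on $\frac12\|y-u\|^2$ with the ReLU activation, the convention $\phi_0'(0)=0$, and any step size $0<\eta\le1/100$. Then $\|y-u_k\|\ge1/6$ for all $k$.

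The same holds for $\phi_\gamma$ if $\sqrt m\gamma\le\eta/10$ and no initial preactivation lies in $(0,\gamma)$.

Gaussian weights satisfy the norm bound with probability $1-\delta$ when $\nu\le c/\sqrt{m\log(2m/\delta)}$, for an absolute constant $c$. By Theorem 4, NGD fits these data from such weights in polynomial time. The proofs for this section are in Appendix D.

## 5 Generalization Analysis

Theorem 1 has no rank condition, so it applies in $L^2(\mathcal D)$, where $\mathcal D$ is the distribution of $(x,y)$ and $u(\theta)=f(\theta,\cdot)$. There $\|y-u\|^2$ is the population risk. *Mini-batch NGD* computes each step (1) from the average loss on $N$ fresh samples.

**Theorem 7.** Take the hypotheses and parameters of Theorem 1 in $L^2(\mathcal D)$. Suppose that $\|\nabla_\theta f(\theta,x)\|\le L$ whenever $\|\theta-\theta_0\|\le\rho+\Lambda V$, where $L\ge1$. If $N\ge400K\Lambda^2L^4/(\delta\epsilon^2\mu^2)$, then with probability at least $1-\delta$ mini-batch NGD satisfies

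$$\|y-f(\theta_K,\cdot)\|\le\min_{\|v\|\le B}\|y-f(\theta_0,\cdot)-\nabla_\theta f(\theta_0,\cdot)^\top v\|+7\epsilon .$$

The labels may be noisy and need not be realizable. For two-layer networks, the benchmark can be any function of bounded norm for the neural tangent kernel.

**Corollary 1.** Suppose that $\|x\|=1$ and $\mathbb Ey^2\le1$. Let $\nu>0$ be arbitrary, let $B_0\ge1$, and let
$$f^*(x)=\mathbb E_{g\sim\mathcal N(0,I)}\big[\psi(g)^\top x\,\mathbb 1\{g^\top x>0\}\big],\qquad \mathbb E\|\psi(g)\|^2\le B_0^2 .$$
Use the paired initialization with $m\ge8B_0^2/(\delta\epsilon^2)$. Then, with probability at least $1-\delta$, mini-batch NGD finds $w$ with
$$\|y-f_0(w,\cdot)\|\le\|y-f^*\|+9\epsilon .$$
The numbers of steps and samples are polynomial in $m,B_0,\|\theta_0\|,1/\nu,1/\delta$ and $1/\epsilon$.

Both results are proved in Appendix E.

## 6 Conclusion

We have shown that damped NGD matches its tangent model in polynomial time even when the network leaves the kernel regime, and that GD has no such guarantee.

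The results have limits. The initial output must be small, and the ReLU is rounded during training. The running time is polynomial in $1/\epsilon$, whereas it is logarithmic in the kernel regime, and we have not optimized the exponents. Finally, we show that feature learning under NGD does no harm relative to the kernel. Quantifying how much it helps remains open.

## A The Monotonicity Lemma

Let $s_0=0$ and $s_{k+1}=s_k+\eta_k(1-s_k)$, so that $1-s_k=\prod_{j<k}(1-\eta_j)$. Suppose that $\eta_k=\eta$ and $\mu_k=\mu$ for $k\ge1$. For $k\ge1$, define

$$e_k=r_0-\frac{u_k-u_0}{s_k},\qquad b_k=\frac{D\theta_k}{s_k},\qquad M_k=\sqrt{\|e_k\|^2+\mu(1-s_k)\|b_k\|^2}+\xi\,\frac{1-s_k}{s_k}.$$

Then
$$r_k=(1-s_k)r_0+s_ke_k. \tag{4}$$

Let $\zeta_k=u_{k+1}-u_k-\eta_kJ_kv_k$ be the Taylor remainder. If $J$ is $\beta$-Lipschitz along the step, then $\|\zeta_k\|\le\beta\eta_k^2\|v_k\|^2/2$.

To cover K-FAC and mini-batches, we allow more general steps than (1). Let $v_k^*$ minimize $q_k$ over a linear subspace containing $D\theta_k$. The direction $v_k$ actually used may differ from it, with error

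$$\omega_k=\big(\|J_k(v_k-v_k^*)\|^2+\mu_k\|v_k-v_k^*\|^2\big)^{1/2}.$$

**Lemma 1.** Under Condition 1, for every $k\ge1$,
$$\sqrt\mu\,\|v_k\|\le M_k+\omega_k,\qquad M_{k+1}\le M_k+\frac{\|\zeta_k\|+\eta\,\omega_k}{s_{k+1}} .$$

*Proof.* Drop the index $k$. Put $t=1-s$, $h=\eta/s_{k+1}\in(0,1]$ and $\bar u=(u_k-u_0)/s$. Use the seminorm $|(e,b)|^2=\|e\|^2+\mu t\|b\|^2$.

Let $g=t(Jb-\bar u)$ and $e'=e-g$. Condition 1 gives $\|g\|\le t\xi/s$, and hence $|(e',b)|\le M_k$. Also,
$$r=e+t\bar u=e'+tJb .$$
The vector $tb$ lies in the subspace, so
$$\mu\|v^*\|^2\le q(v^*)\le q(tb)=\|e'\|^2+\mu t^2\|b\|^2\le M_k^2 .$$
This proves the first claim.

The vector $z=v^*-tb$ also lies in the subspace. Optimality of $v^*$ in the direction $z$ reads $\langle Jz-e',Jz\rangle+\mu\langle z+tb,z\rangle=0$, that is,
$$\langle e',Jz\rangle-\mu t\langle b,z\rangle=\|Jz\|^2+\mu\|z\|^2 .$$
Since $Db=b$, we have $\langle b,Dz\rangle=\langle b,z\rangle$. Therefore

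$$|(e'-Jz,\,b+Dz)|^2=|(e',b)|^2-2\big(\|Jz\|^2+\mu\|z\|^2\big)+\|Jz\|^2+\mu t\|Dz\|^2\le|(e',b)|^2. \tag{5}$$

From $s_{k+1}=s+\eta t$ we get
$$e_{k+1}=e-h(Jv-t\bar u)-\zeta/s_{k+1},\qquad b_{k+1}=b+h(Dv-tb).$$
Substitute $v=tb+z+\chi$, where $\chi=v-v^*$. This gives

$$(e_{k+1},b_{k+1})=(1-h)(e,b)+h\,(e'-Jz,\,b+Dz)+h\,(-J\chi,D\chi)-(\zeta/s_{k+1},0).$$

By (5) and the triangle inequality,
$$|(e_{k+1},b_{k+1})|\le|(e,b)|+\frac{ht\xi}{s}+h\omega+\frac{\|\zeta\|}{s_{k+1}} .$$
Now $ht/s=1/s-1/s_{k+1}$, so the second term on the right equals the decrease in the last term of $M$. Finally, replacing $t$ by $1-s_{k+1}\le t$ cannot increase the seminorm. ∎

**Lemma 2.** Assume Conditions 1 and 2. Let $1\le k_0\le K$, $M_{k_0}\le E$ and $\epsilon>0$. Suppose that
$$\Lambda\ge\max\{1,\ (K-k_0)\eta+\log(1/s_{k_0})\},\qquad V\ge\frac{E+2\epsilon}{\sqrt\mu},\qquad R\ge\|\theta_{k_0}-\theta_0\|+\Lambda V .$$
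If $\eta\le\epsilon/(\Lambda V^2\beta(R))$, and $\omega_k\le\epsilon/(2\Lambda)$ for $k_0\le k<K$, then $M_k\le E+\epsilon$ and $\|\theta_k-\theta_0\|\le R$ for $k_0\le k\le K$.

*Proof.* Let $h_k=\eta/s_{k+1}$. We have
$$h_k=\eta+\frac{\eta(1-s_{k+1})}{s_{k+1}}\le\eta+\frac{s_{k+1}-s_k}{s_{k+1}}\le\eta+\log\frac{s_{k+1}}{s_k},$$
so $\sum_{k=k_0}^{K-1}h_k\le\Lambda$. We show by induction that
$$M_k\le E+\frac\epsilon\Lambda\sum_{j=k_0}^{k-1}h_j,\qquad \|\theta_k-\theta_{k_0}\|\le(k-k_0)\eta V .$$
Given these bounds at step $k$, Lemma 1 yields $\|v_k\|\le V$, so the step stays in the ball of radius $R$. The same lemma then gives $M_{k+1}-M_k\le h_k(\beta(R)\eta V^2/2+\omega_k)\le h_k\epsilon/\Lambda$. ∎

## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Here $v_k^*$ is the unconstrained minimizer. For later use, we allow errors $\omega_k\le\epsilon/(2\Lambda)$ at every step, including the first.

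Comparing $v_0^*$ with the minimizer that defines $\mathrm{opt}(B)$ gives $q_0(v_0^*)\le\mathrm{opt}(B)^2+\epsilon^2$. Hence $\|r_0-J_0v_0\|\le\mathrm{opt}(B)+2\epsilon$.

Since $\|(J_0^\top J_0+\mu_0I)^{-1}J_0^\top\|\le1/(2\sqrt{\mu_0})$, we have $\|v_0\|\le(\frac12+\omega_0)/\sqrt{\mu_0}\le B/\epsilon$. So the first step has length at most $\rho$, and (2) gives $\|\zeta_0\|\le\epsilon\eta_0$.

Now $s_1=\eta_0$ and $e_1=r_0-J_0v_0-\zeta_0/\eta_0$. Thus
$$\|e_1\|\le\mathrm{opt}(B)+3\epsilon,\qquad\sqrt\mu\|b_1\|\le\epsilon,\qquad\xi/s_1\le\epsilon .$$
It follows that $M_1\le E:=\mathrm{opt}(B)+5\epsilon$. Since $\mathrm{opt}(B)\le1$, we have $E+2\epsilon\le8$.

Lemma 2, with $k_0=1$ and $R=\rho+\Lambda V$, gives $M_k\le\mathrm{opt}(B)+6\epsilon$ for $1\le k\le K$. Since $1-s_K\le(1-\eta)^{K-1}\le\epsilon$, identity (4) completes the proof. ∎

*Proof of Theorem 2.* We use only the following property of the steps.

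> (P) The vector $v_k$ minimizes $q_k$ over a subspace containing $D\theta_k$. Whenever $\|\theta_k-\theta_0\|\le\rho$, this subspace also contains some $\tilde v$ with $J_k\tilde v=r_k$ and $\|\tilde v\|\le\|r_k\|/\sigma$.

For (1), take $\tilde v=J_k^+r_k$. Dividing $u$ and $y$ by $Z$, and $\mu$ by $Z^2$, does not change the iterates. So we may assume $Z=1$. Write $\beta=\beta(2\Lambda V)$ and $k_0=\lceil\sigma\rho/\eta\rceil$.

*The initial period.* We claim that $\|r_k\|\le1$ and $\|\theta_k-\theta_0\|\le k\eta/\sigma$ for $k\le\min\{k_0,K\}$. Suppose this holds at some $k<\min\{k_0,K\}$. Then $\|\theta_k-\theta_0\|\le\rho$, and (P) gives $q_k(v_k)\le\mu\|r_k\|^2/\sigma^2$. Thus
$$\|v_k\|\le\|r_k\|/\sigma,\qquad \|r_k-J_kv_k\|\le\sqrt\mu\|r_k\|/\sigma .$$

The step stays within $K\eta/\sigma\le\Lambda V$ of $\theta_0$. The bound on $\eta$ implies $\beta\eta\le2\sigma\sqrt\mu$, so $\|\zeta_k\|\le\eta\sqrt\mu\|r_k\|/\sigma$. Therefore
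$$\|r_{k+1}-(1-\eta)r_k\|\le2\eta\sqrt\mu\,\|r_k\|/\sigma\le\eta\|r_k\| ,$$
which proves the claim.

Summing these errors with geometric weights and using (4) gives $\|e_k\|\le2\sqrt\mu/\sigma\le\epsilon$ for $1\le k\le\min\{k_0,K\}$. If $k_0\ge K$, we are done.

*The remaining steps.* Let $T=k_0\eta\ge\sigma\rho$ and $s=s_{k_0}$. Since $1-s\le e^{-T}$,
$$\frac{1-s}{s}\le\frac{\sqrt{1-s}}{s}\le\frac1{2\sinh(T/2)}\le\frac1T .$$
Consequently,
$$M_{k_0}\le\frac{2\sqrt\mu}{\sigma}+\sqrt\mu\,\frac{\|D\theta_0\|+T/\sigma}{T}+\frac\xi T\le\frac{\kappa\sqrt\mu}{\sigma}+\frac{\xi}{\sigma\rho}\le2\epsilon .$$
We also have $1/s\le1+1/(\sigma\rho)$ and $V=4\epsilon/\sqrt\mu$. Lemma 2, with $E=2\epsilon$ and $R=2\Lambda V$, gives $\|e_k\|\le3\epsilon$ for $k_0\le k\le K$. Now apply (4). ∎

## C Proof of Theorem 3

In this appendix $s_k,v_k,e_k,b_k,M_k$ are defined afresh, and $\zeta_k$ is again the Taylor remainder of step $k$. Superscripts index examples. Let $p_i(u)$ be the softmax probability of the correct class of example $i$.

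Put $\|x\|_u^2=x^\top\nabla^2\mathcal L(u)x$. This is the sum over $i$ of the variance of the entries of $x^i$ under $\mathrm{softmax}(u^i)$, so $\|x\|_u\le\|x\|$. Let $\mathrm{osc}(x)=\max_i(\max_lx^i_l-\min_lx^i_l)$. For $s\ge0$,

$$\|x\|_{u'}\le e^{\mathrm{osc}(u-u')/2}\|x\|_u,\qquad \mathrm{osc}(x)\le\sqrt{2Qe^s}\,\|x\|_{sY}. \tag{6}$$

The first inequality holds because class probabilities at $u$ and $u'$ differ by a factor of at most $e^{\mathrm{osc}(u-u')}$. The second holds because all class probabilities at $sY$ are at least $e^{-s}/Q$.

*Rewriting the step.* Take $\eta_k\le1/Q$. Set
$$s_0=0,\qquad \tau_k=\eta_k(1+(Q-1)e^{-s_k})\in[\eta_k,Q\eta_k],\qquad s_{k+1}=s_k+\tau_k .$$
Note that $\tau_k=\eta_k/p_i(s_kY)$ for every $i$. The Hessian $\nabla^2\mathcal L(u)$ maps the vector $(Y^i/p_i(u))_i$ to $-\nabla\mathcal L(u)$. Hence (3) reads $\theta_{k+1}=\theta_k+\tau_kv_k$, where $v_k$ minimizes
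$$\|Y+\psi_k-J_kv\|_{u_k}^2+\mu\|v\|^2,\qquad \psi_k^i=\Big(\frac{p_i(s_kY)}{p_i(u_k)}-1\Big)Y^i .$$

Let $T=2+\log(Q/\epsilon)$, and let $K$ be the first index with $s_K\ge T-1$. Then $s_K\le T$ and $K\le1+T/\eta$. For $k\ge1$, put
$$e_k=Y-\frac{u_k}{s_k},\qquad b_k=\frac{D\theta_k}{s_k},\qquad M_k^2=\|e_k\|_{s_kY}^2+\mu\|b_k\|^2,\qquad M_*=\frac1{T\sqrt{2Qe^T}} .$$

*One step.* Suppose that $M_k\le M_*$. By (6), $o:=\mathrm{osc}(u_k-s_kY)\le s_k/T\le\min\{1,s_k\}$.

Fix an example $i$ with correct class $c$, and let $x=s_ke_k^i$. Take expectations over $l\sim\mathrm{softmax}(u_k^i)$. Then $p_i(s_kY)/p_i(u_k)=1/\mathbb E e^{x_l-x_c}$. Since $|x_l-x_c|\le1$, this ratio differs from $1$ by at most
$$e(e-1)\,\mathbb E|x_l-x_c|\le5\big(1+p_i(u_k)^{-1/2}\big)\sqrt{\mathrm{Var}(x_l)} .$$
The entries of $Y^i$ have variance at most $p_i(u_k)$. Hence $\|\psi_k\|_{u_k}\le10s_k\|e_k\|_{u_k}$.

Compare $v_k$ with $b_k$, for which $Y-J_kb_k=e_k$. Two uses of the triangle inequality remove $\psi_k$, and two uses of (6) change the seminorm. This gives
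$$\big(\|Y-J_kv_k\|^2_{s_kY}+\mu\|v_k\|^2\big)^{1/2}\le e^{o}(1+20s_k)M_k\le(1+57s_k)M_k .$$
In particular, $\|v_k\|\le V:=58TM_*/\sqrt\mu$. With $h=\tau_k/s_{k+1}$,
$$(e_{k+1},b_{k+1})=(1-h)(e_k,b_k)+h\,(Y-J_kv_k,\,Dv_k)-(\zeta_k/s_{k+1},0).$$
Using $hs_k\le\tau_k$ and (6) once more, we obtain
$$M_{k+1}\le e^{58\tau_k}\big(M_k+\|\zeta_k\|/s_{k+1}\big). \tag{7}$$

*Choice of parameters.* We have $\psi_0=0$ and $s_1=Q\eta_0\le1$. Comparison with the vector in the hypothesis gives $\|Y-J_0v_0\|_{u_0}^2+\mu\|v_0\|^2\le\mu B^2$. So
$$M_1\le2\big(\sqrt\mu B+\beta(B)B^2s_1+\sqrt\mu\|D\theta_0\|/s_1\big).$$
As long as $\|v_k\|\le V$, the terms $\|\zeta_k\|/s_{k+1}$ with $1\le k<K$ sum to at most
$$W=\beta(B+TV)V^2QT\eta/s_1 .$$

Choose $\eta_0$ and then $\mu$ so that $M_1\le\frac12M_*e^{-58T}$. Then choose $\eta$ so that $W$ satisfies the same bound. Since $e^T=e^2Q/\epsilon$, all three parameters can be taken inverse polynomial.

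By (7) and induction, $M_k\le M_*$ for all $1\le k\le K$. Thus $\mathrm{osc}(u_K-s_KY)\le1$, and
$$-\log p_i(u_K)\le1/p_i(u_K)-1\le Qe^{1-s_K}\le\epsilon .\qquad∎$$

## D Proofs for Section 4

The functions $|\phi_0(z)-\phi_\gamma(z)|$ and $|z\phi_\gamma'(z)-\phi_\gamma(z)|$ are at most $\gamma/2$, and $\phi_\gamma'$ is $1/\gamma$-Lipschitz. So, for unit inputs and all $w,w'$,

$$|f_0-f_\gamma|\le\frac{\gamma\sqrt m}2,\qquad|\nabla f_\gamma^\top w-f_\gamma|\le\frac{\gamma\sqrt m}2,\qquad\|\nabla f_\gamma(w,x)-\nabla f_\gamma(w',x)\|\le\frac{\|w-w'\|}{\gamma\sqrt m}. \tag{8}$$

On the training set, Condition 1 therefore holds with $D=I$ and $\xi=\|u_0\|+\gamma\sqrt{nm}/2$. Condition 2 holds with the constant $\beta=\sqrt{n/m}/\gamma$.

Let $J^\circ$ be the Jacobian of the ReLU network at $\theta_0$. At initialization, $\mathbb P(|w_j^\top x|\le t)\le t/\nu$ for every unit vector $x$.

We use the matrix Chernoff bound (Tropp, 2012) in the following form. Let $G$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $L$, and let $\lambda=\lambda_{\min}(\mathbb EG)$. Then $\mathbb P(\lambda_{\min}(G)\le\lambda/2)\le ne^{-\lambda/(8L)}$.

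### D.1 Proof of Theorem 4

The matrix $J^\circ J^{\circ\top}$ has mean $A\odot XX^\top$. It is a sum of independent positive semidefinite terms, one per unit or pair, each of norm at most $2\|X\|^2/m$. In both cases, $\lambda_{\min}(J^\circ J^{\circ\top})\ge\lambda_0/2$ except with probability $\delta/4$. By Markov's inequality, $\|\theta_0\|^2\le4md\nu^2/\delta$ except with probability $\delta/4$.

Put $\sigma=\sqrt{\lambda_0}/2$. In each case we define $\tau$ and $\rho$, and then take
$$\gamma=\min\{\tau,\ \epsilon\sigma\rho/\sqrt{nm},\ \epsilon/\sqrt m\}.$$

*Paired initialization.* Let $\tau=\rho=\nu\delta/(8nm)$. Except with probability $\delta/4$, all initial preactivations exceed $2\rho$ in absolute value. Then $J=J^\circ$ on the ball of radius $\rho$ around $\theta_0$. Also $u_0=0$.

*Independent initialization.* Let $\tau=\nu\delta\lambda_0/(400n)$ and $\rho=\tau\sqrt{m\lambda_0/(50n)}$. By Markov's inequality, except with probability $\delta/4$, at most $m\lambda_0/50$ pairs $(i,j)$ have initial preactivation in $[-2\tau,2\tau]$.

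At any point of the ball of radius $\rho$, at most $\rho^2/\tau^2$ units have moved by more than $\tau$. These account for at most $m\lambda_0/50$ further pairs. For all other pairs, $\phi_\gamma'$ equals the initial ReLU derivative. Hence $\|J-J^\circ\|_F^2\le\lambda_0/25$, and on the ball
$$\sigma_{\min}(J)\ge(2^{-1/2}-1/5)\sqrt{\lambda_0}\ge\sigma .$$

Since $\mathbb E\|u_0\|^2\le n\nu^2/2$, we have $\|u_0\|\le\nu\sqrt{2n/\delta}$ except with probability $\delta/4$. On the other hand, $\sigma\rho$ is an absolute constant times $\nu\delta\lambda_0^2\sqrt m/n^{3/2}$. The factor $\nu$ cancels, and the assumed width gives $\|u_0\|\le\epsilon\sigma\rho/2$.

*Conclusion.* In both cases $\xi\le\epsilon\sigma\rho$. Theorem 2 with $Z=\sqrt n+\|u_0\|$ gives error at most $4\epsilon Z$. By (8), passing to $f_0$ adds at most $\epsilon\sqrt n/2$. The largest admissible step size satisfies
$$1/\eta=\max\{1,\ 16\Lambda\kappa^2Z\beta/(\epsilon\sigma^2)\},$$
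which is polynomial in the stated quantities. ∎

### D.2 Proof of Theorem 5

Let $S^\circ$ be the matrix $S$ for the ReLU network at $\theta_0$. Then $S^\circ S^{\circ\top}$ has mean $A$, and its independent summands have norm at most $2n/m$. Also $\|S-S^\circ\|_F=\|J-J^\circ\|_F$. The argument above, with $\lambda_S$ in place of $\lambda_0$, gives $\sigma_{\min}(S)\ge\sigma:=\sqrt{\lambda_S}/2$ on the ball of radius $\rho$, together with $\xi\le\epsilon\sigma\rho$.

On that ball, let $\tilde v=\frac nd\Delta_k=S_k^+\mathrm{diag}(r_k)X$. For any $m\times d$ matrix $v$, we have $(J_kv)_i=(S_kvX^\top)_{ii}$. Since $S_kS_k^+=I$ and $\|x_i\|=1$, it follows that $J_k\tilde v=r_k$ and $\|\tilde v\|_F\le\|r_k\|/\sigma$. This is property (P), so the proof of Theorem 2 applies, and we conclude as above. ∎

### D.3 Proof of Theorem 6

Replace $w_j$ by $\sqrt m\,w_j$ and $\gamma$ by $\sqrt m\,\gamma$. Then $\|w_j\|\le0.01$ initially, $\gamma\le\eta/10\le0.001$, and
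$$u^i=\frac1m\sum_ja_j\phi_\gamma(w_j^\top x_i),\qquad w_j\leftarrow w_j+\eta a_j\sum_i(1-u^i)\,\phi_\gamma'(w_j^\top x_i)\,x_i ,$$
where $u^i$ is the prediction on $x_i$.

*First phase.* Let $k_1=\lceil0.08/\eta\rceil$, so that $0.08\le k_1\eta\le0.09$. While all $\|w_j\|\le1/2$, the residuals lie in $[1/2,3/2]$, and each unit moves by at most $4.5\eta$ per step. Since $0.01+4.5\cdot0.09<1/2$, this lasts through step $k_1$. In particular, the claimed bound holds up to that step.

Let $z_j=\max_iw_j^\top x_i$. A unit with $z_j\le0$ is dead: it contributes nothing and never moves. For any other unit, $x_i^\top x_{i'}\ge7/25$ shows that a step moves each preactivation in the direction of $a_j$ by at least $0.14\eta\,\phi_\gamma'(z_j)$.

- If $a_j=-1$, then $z_j$ falls by at least $\min\{0.14\eta,z_j\}$ per step. Since $0.14k_1\eta\ge0.0112$, the unit is dead at step $k_1$.
- If $a_j=1$ and the unit is initially alive, then $\phi_\gamma'(z_j)=1$ throughout. At step $k_1$, all its preactivations are at least $0.0012>\gamma$.

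*Second phase.* Let $\alpha$ be the fraction of units that survive. If $\alpha=0$, then $u=0$ from now on. Otherwise, let $\bar w=\frac1m\sum w_j$, summed over the survivors, and let $c=1+\alpha\gamma/2$.

While all their preactivations exceed $\gamma$, we have $y-u=c\mathbf 1-X\bar w$, all survivors receive the same update, and
$$\bar w\leftarrow\bar w+\eta\alpha X^\top(c\mathbf 1-X\bar w),\qquad X^\top X=\mathrm{diag}(2.28,\,0.72),\qquad X^\top\mathbf 1=(2.6,\,0).$$
Let $(p_1,p_2)$ be the value of $\bar w$ at step $k_1$, and let $p^*=2.6c/2.28>1$. After $l$ further steps, $\bar w$ has moved by
$$\Delta=\Big(\big(1-(1-2.28\eta\alpha)^l\big)(p^*-p_1),\ -\big(1-(1-0.72\eta\alpha)^l\big)p_2\Big).$$

Since $|p_2|\le1/2\le p^*-p_1$, we have $|\Delta_2|\le\Delta_1$, and so $\Delta^\top x_i\ge0$ for all $i$. Each survivor has moved by $\Delta/\alpha$. By induction, its preactivations stay above $\gamma$ forever.

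The vector $\pi=(1,-8/5,1)$ satisfies $\pi^\top X=0$. Therefore $\|y-u\|\ge\pi^\top(c\mathbf 1)/\|\pi\|\ge0.4/\sqrt{4.56}>1/6$. ∎

## E Proofs for Section 5

*Proof of Theorem 7.* Let $v_k^*$ be the population direction and $v_k$ the mini-batch direction. By the proof of Theorem 1, it suffices to show that $\omega_k\le\epsilon/(2\Lambda)$ for all $k<K$.

Condition on a history in which this bound holds before step $k$. That proof, stopped at step $k$, gives $\|\theta_k-\theta_0\|\le\rho+\Lambda V$, and by (4) it gives $\|r_k\|\le7$.

Let $\hat F$ be the batch average of $\nabla f\nabla f^\top$. Subtracting the two normal equations shows that $(\hat F+\mu_kI)(v_k-v_k^*)$ is the centered batch average of
$$\nabla f\cdot(y-f-\nabla f^\top v_k^*).$$
Its expected squared norm is at most $L^2\|r_k-J_kv_k^*\|^2/N\le49L^2/N$. Since $\mu\le\mu_0\le1\le L$,
$$\mathbb E\,\omega_k^2\le\frac{L^2+\mu_k}{\mu_k^2}\cdot\frac{49L^2}N\le\frac{98L^4}{\mu^2N}.$$
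By Markov's inequality, the bound fails at step $k$ with conditional probability at most $\delta/K$. Sum over $k$. ∎

*Proof of Corollary 1.* Put
$$B=\frac{2B_0}{\sqrt\delta},\qquad\rho=\min\Big\{1,\frac{\nu\delta\epsilon^4}{32B^2}\Big\},\qquad\eta_0=\frac{\epsilon\rho}B,\qquad\gamma=\min\Big\{\rho,\frac{\epsilon\eta_0}{\sqrt m}\Big\}.$$

Define $v$ from the initial weights by $v_j=a_j\psi(w_j/\nu)/\sqrt m$. Then $\mathbb E\|v\|^2\le B_0^2$. The function $J^\circ v$ is an average of $m/2$ independent functions with mean $f^*$, so $\mathbb E\|J^\circ v-f^*\|^2\le2B_0^2/m$.

Let $\chi$ be the fraction of units with $|w_j^\top x|\le2\rho$ at initialization, averaged over $x$. Its expectation is at most $2\rho/\nu$. By Markov's inequality, with probability at least $1-3\delta/4$,
$$\|v\|\le B,\qquad\|J^\circ v-f^*\|\le\epsilon,\qquad\chi\le\epsilon^4/(4B^2).$$

On the ball of radius $\rho$, only the units counted by $\chi$ can have a derivative different from the initial ReLU derivative. By Cauchy–Schwarz, $\|J-J^\circ\|\le\sqrt\chi\le\epsilon^2/(2B)$ there. This gives (2), and it also gives $\mathrm{opt}(B)\le\|y-f^*\|+3\epsilon/2$.

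Since $u_0=0$, we have $\|r_0\|\le1$. By (8), Conditions 1 and 2 hold in $L^2(\mathcal D)$ with $D=I$, $\xi=\gamma\sqrt m/2\le\epsilon\eta_0$ and $\beta=1/(\gamma\sqrt m)$. Apply Theorem 7 with $L=1$, the largest admissible $\mu$ and $\eta$, and failure probability $\delta/4$. Passing from $f_\gamma$ to $f_0$ adds at most $\epsilon/2$, for a total excess of $9\epsilon$. ∎
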